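\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\def\C{\mathbb C}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\T{\mathbb T}
\def\Vbeta{V^\infty_{\beta,\lambda}}

\begin{document}

\title[Conjugate phase retrieval in Gaussian shift-invariant spaces]
{A short proof of conjugate phase retrieval in Gaussian shift-invariant spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conjugate phase retrieval asks whether magnitude data identify a function once
a global phase and complex conjugation are disregarded. Chen and Cheng proved
that a function $f=\sum_k c_ke^{-\lambda(\cdot-\beta k)^2}$ with $\{kc_k\}$
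bounded is identified in this sense by the samples of $|f|$ and $|f'|$ on any
set of lower Beurling density greater than $2/\beta$. In this paper, we give a
short self-contained proof that applies to all bounded coefficient sequences.
We first pass from the samples to the real line by using one consequence of the
maximum principle twice. We then recover the function from a one-line algebraic
identity. No sampling theorem, Jensen formula or Hadamard factorization is
needed. The argument also covers finitely many samples of a function with
finitely many nonzero coefficients.
\end{abstract}

\maketitle

\section{Introduction}

Shift-invariant spaces are standard signal models in sampling and approximation
\cite{AG01}. Their elements are superpositions of equally spaced translates of
one generator. For a Gaussian generator and parameters $\beta,\lambda>0$, the
space is
\begin{equation}\label{sis.def}
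\Vbeta=\Big\{\sum_{k\in\Z}c_ke^{-\lambda(\cdot-\beta k)^2}:\
c_k\in\C,\ \sup_{k\in\Z}|c_k|<\infty\Big\}.
\end{equation}

Phase retrieval is the problem of identifying a signal when only the absolute
values of its measurements are recorded \cite{BCE06}. For real-valued signals,
the unavoidable ambiguity is a sign. Thakur \cite{Thakur11} treated bandlimited
functions, and Chen, Cheng, Sun and Wang \cite{CCSW20} treated compactly
supported generators. Gr\"ochenig \cite{G20} showed that unsigned samples on a
separated set of lower Beurling density greater than $2\beta^{-1}$ suffice for
the real-valued functions in $\Vbeta$. Romero \cite{Romero21} extended this to
totally positive generators of Gaussian type.

For complex-valued signals, pointwise magnitudes also fail to separate $f$ from
$\overline f$. Recovery modulo this further ambiguity is called
\emph{conjugate phase retrieval}. It has been studied in finite dimensions
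\cite{EL20}, in the Paley--Wiener space \cite{LLW21}, and in other
shift-invariant spaces \cite{CW23,CWX25}. In $\Vbeta$ the modulus $|f|$ alone
is not enough \cite{G20}, and a natural additional measurement is $|f'|$.
McDonald \cite{McDonald04} proved that these two moduli on the whole line give
conjugate phase retrieval for entire functions of finite order. Jaming and
Rathmair \cite[Lemma 2.7]{JR23} removed the growth condition.

Chen and Cheng \cite[Theorem 3.1]{CC24} obtained a sampled version: if the
coefficients of $f\in\Vbeta$ satisfy
\begin{equation}\label{decay.assump}
\sup_{k\in\Z}|kc_k|<\infty,
\end{equation}
then the \emph{phaseless Hermite samples} $|f(\gamma)|$ and $|f'(\gamma)|$ on a
discrete set of lower Beurling density greater than $2\beta^{-1}$ determine $f$
up to a unimodular constant and conjugation. Their proof expands $|f|^2$ and
the squared modulus of an auxiliary function in a second Gaussian space, and
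applies the uniqueness theorem of Gr\"ochenig, Romero and St\"ockler
\cite[Theorem 4.4]{GRS18}. The resulting convolution equations for the
coefficients are solved by Fourier series and Hadamard factorization.

The present paper proves this theorem directly and without the assumption
\eqref{decay.assump}, see Theorem \ref{main.thm}. The function
$F(z)=e^{\lambda z^2}f(z)$ is entire, is periodic in the imaginary direction,
and has Gaussian growth in the real direction. Our point is that $F'$ inherits
these three properties, and that they alone allow one to pass from samples of
the modulus to the whole line. A single lemma therefore handles both $|f|$ and
$|f'|$, and the coefficients never have to be recovered. The only tools are
Cauchy's estimate, the maximum principle and the identity theorem.

Several ingredients have precedents. The use of the imaginary period is due to
Gr\"ochenig, Romero and St\"ockler \cite[Section 4.1]{GRS20}, and applying a
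uniqueness theorem to the squared modulus follows \cite{G20}. Dividing out
finitely many zeros before using the maximum principle is the classical device
behind Jensen's inequality. Baranov, Belov and Gr\"ochenig \cite{BBG22} use a
related division, by infinite products, in the Gaussian space. The statement of
Lemma \ref{wronskian.lem} is the result of \cite{McDonald04,JR23} mentioned
above. Remarks \ref{sampling.rem} and \ref{wronskian.rem} compare our two steps
with the shortest earlier arguments known to us.

The paper is arranged as follows. In Section \ref{phaseless.sec}, we show that
the phaseless Hermite samples determine $|f|$ and $|f'|$ on $\R$, see Theorem
\ref{sampling.thm}. In Section \ref{cpr.sec}, we deduce the main result, see
Theorem \ref{main.thm}. In Section \ref{finite.sec}, we apply the same argument
to finite coefficient sequences. The two lemmas of the paper are proved in
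Appendices \ref{periodic.app} and \ref{wronskian.app}.

\smallskip

{\bf Notation}: We write $\T=\{\alpha\in\C:|\alpha|=1\}$. For an entire
function $F$, the entire function $F^*(z)=\overline{F(\bar z)}$ satisfies
$FF^*=|F|^2$ on $\R$. The letter $C$ stands for positive constants that may
change from line to line.

\section{Phaseless Hermite sampling and periodic entire functions}
\label{phaseless.sec}

For $f\in\Vbeta$ and $\Gamma\subset\R$, define
\[
\mathcal M_{f,\Gamma}
=\{g\in\Vbeta:\ |g|=|f|\ \text{and}\ |g'|=|f'|\ \text{on}\ \Gamma\},
\qquad \mathcal M_f=\mathcal M_{f,\R}.
\]
In this section, we prove that these two sets coincide when the lower Beurling
density
\begin{equation}\label{density.def}
D^-(\Gamma)=\liminf_{r\to\infty}\ \inf_{x\in\R}
\frac{\#(\Gamma\cap[x-r,x+r])}{2r}
\end{equation}
exceeds $2\beta^{-1}$. The set $\Gamma$ need not be separated.

\begin{thm}\label{sampling.thm}
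If $f\in\Vbeta$ and $D^-(\Gamma)>2\beta^{-1}$, then
$\mathcal M_{f,\Gamma}=\mathcal M_f$.
\end{thm}

The proof uses one lemma. Let $\mathcal E_\lambda$ be the linear space of
$2\pi i$-periodic entire functions $F$ such that, for some $C$,
\[
|F(x+iy)|\le Ce^{\lambda x^2+C|x|},\qquad x,y\in\R.
\]

\begin{lem}\label{periodic.lem}
Let $F,G\in\mathcal E_\lambda$ and $D^-(\Gamma)>4\lambda$. If $|F|=|G|$ on
$\Gamma$, then $|F|=|G|$ on $\R$.
\end{lem}

This follows from the maximum principle in a strip, see Appendix
\ref{periodic.app}.

\begin{proof}[Proof of Theorem \ref{sampling.thm}]
The dilation $f\mapsto f(a\,\cdot)$ replaces $(\beta,\lambda,\Gamma)$ by
$(\beta/a,a^2\lambda,\Gamma/a)$ and preserves $\beta D^-(\Gamma)$. We may
therefore assume that $2\lambda\beta=1$, so that the density condition reads
$D^-(\Gamma)>4\lambda$.

Let $\{c_k\}$ be the coefficients of $f$. Then $e^{\lambda x^2}f(x)$ is the
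restriction to $\R$ of
\begin{equation}\label{F.def}
F(z)=\sum_{k\in\Z}c_ke^{-\lambda\beta^2k^2}e^{kz}.
\end{equation}
The series converges locally uniformly, so $F$ is entire and $2\pi i$-periodic.
Moreover,
\[
|F(x+iy)|\le\|c\|_\infty\,e^{\lambda x^2}
\sum_{k\in\Z}e^{-\lambda(x-\beta k)^2}\le Ce^{\lambda x^2},
\]
and Cauchy's estimate on discs of radius one gives
$|F'(x+iy)|\le Ce^{\lambda(|x|+1)^2}$. Thus $F,F'\in\mathcal E_\lambda$.

Take $g\in\mathcal M_{f,\Gamma}$ and define $G$ in the same way. Lemma
\ref{periodic.lem} gives $|F|=|G|$ on $\R$. On the real line we also have
\[
e^{2\lambda x^2}|f'|^2=|F'-2\lambda xF|^2
=|F'|^2-2\lambda x\,(|F|^2)'+4\lambda^2x^2|F|^2 .
\]
The last two terms are the same for $F$ and $G$, and hence
\begin{equation}\label{difference.eq}
e^{2\lambda x^2}\big(|f'|^2-|g'|^2\big)=|F'|^2-|G'|^2\quad\text{on }\R.
\end{equation}
In particular $|F'|=|G'|$ on $\Gamma$. By Lemma \ref{periodic.lem} applied to
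$F'$ and $G'$, both sides of \eqref{difference.eq} vanish on $\R$. Therefore
$g\in\mathcal M_f$. The reverse inclusion is trivial.
\end{proof}

\begin{remark}\label{sampling.rem}
In \cite{CC24}, the derivative is treated through the function
$\sum_kkc_ke^{-\lambda(\cdot-\beta k)^2}$, and \eqref{decay.assump} is imposed
to keep that function in $\Vbeta$. Here Cauchy's estimate takes over this role.
Lemma \ref{periodic.lem} replaces both the expansion of the squared modulus
\cite[Lemma 3]{G20} and the uniqueness theorem of \cite{GRS18}. The direct
proofs of that uniqueness theorem in \cite[Theorem 4.3]{GRS20} and
\cite{Romero21} combine Jensen's formula with an asymptotic count of the
periodically repeated zeros in large discs. In a strip, that count is replaced
by the sum $0+1+\dots+(N-1)$.
\end{remark}

\section{Conjugate phase retrieval from phaseless Hermite samples}
\label{cpr.sec}

The functions $\alpha f$ and $\alpha\overline f$, $\alpha\in\T$, always belong
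to $\mathcal M_{f,\Gamma}$. In this section, we show that under the density
condition there are no others.

\begin{thm}\label{main.thm}
Let $\beta,\lambda>0$, and let $\Gamma\subset\R$ satisfy
$D^-(\Gamma)>2\beta^{-1}$. If $f,g\in\Vbeta$ and
\[
|f(\gamma)|=|g(\gamma)|\quad\text{and}\quad|f'(\gamma)|=|g'(\gamma)|
\quad\text{for all }\gamma\in\Gamma,
\]
then $g=\alpha f$ or $g=\alpha\overline f$ for some $\alpha\in\T$.
\end{thm}

This contains \cite[Theorem 3.1]{CC24}, and neither $f$ nor $g$ is required to
satisfy \eqref{decay.assump}. After Theorem \ref{sampling.thm}, only a
statement about the whole line remains.

\begin{lem}[cf.\ \cite{McDonald04,JR23}]\label{wronskian.lem}
Let $f,g:\R\to\C$ be real-analytic, with $|f|=|g|$ and $|f'|=|g'|$ on $\R$.
Then $g=\alpha f$ or $g=\alpha\overline f$ for some $\alpha\in\T$.
\end{lem}

We derive this from a single identity in Appendix \ref{wronskian.app}.

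\begin{proof}[Proof of Theorem \ref{main.thm}]
By Theorem \ref{sampling.thm}, we have $|f|=|g|$ and $|f'|=|g'|$ on $\R$. Both
functions are real-analytic by \eqref{F.def}, so Lemma \ref{wronskian.lem}
applies.
\end{proof}

\begin{remark}\label{wronskian.rem}
Our proof of Lemma \ref{wronskian.lem} shows that a product of two Wronskians
vanishes. Such a product also ends the argument in \cite[Appendix B]{CC24},
which follows \cite{McDonald04}. There it is formed from auxiliary factors that
must first be constructed by Hadamard's theorem and a splitting of the zero
sets. The proof in \cite[Lemmas 2.5--2.7]{JR23} avoids factorization by using
the normal derivative of the modulus, a local logarithm, and a uniqueness lemma
for the Cauchy data of a harmonic function. Taking the Wronskians of $f$ and
$\overline f$ with $g$ itself makes these preparations unnecessary.
\end{remark}

\section{Functions with finitely many nonzero coefficients}\label{finite.sec}

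In this section, we consider coefficients supported in a given finite interval.
Lemma \ref{periodic.lem} can then be replaced by counting the roots of a
polynomial, as is done for trigonometric polynomials in
\cite[Proposition 3.2]{JR23}. This yields the uniqueness assertion of
\cite[Theorem 4.1]{CC24}, though not the reconstruction algorithm given there.

\begin{corollary}\label{finite.cor}
Let $K_-\le K_+$ be integers, and let the coefficients of $f,g\in\Vbeta$ vanish
outside $[K_-,K_+]$. If $|f|=|g|$ and $|f'|=|g'|$ on a set of $2(K_+-K_-)+1$
distinct real points, then $g=\alpha f$ or $g=\alpha\overline f$ for some
$\alpha\in\T$.
\end{corollary}

\begin{proof}
Normalize $2\lambda\beta=1$ and define $F,G$ by \eqref{F.def}. On $\R$, the
functions
\[
e^{-2K_-x}\big(|F|^2-|G|^2\big)\quad\text{and}\quad
e^{-2K_-x}\big(|F'|^2-|G'|^2\big)
\]
are polynomials in $e^x$ of degree at most $2(K_+-K_-)$. The first vanishes at
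the sampling points, hence identically. Then \eqref{difference.eq} holds, so
the second also vanishes at the sampling points, hence identically. Thus
$|f|=|g|$ and $|f'|=|g'|$ on $\R$, and Lemma \ref{wronskian.lem} applies.
\end{proof}

\appendix

\section{Proof of Lemma \ref{periodic.lem}}\label{periodic.app}

The function $H=FF^*-GG^*$ belongs to $\mathcal E_{2\lambda}$ and vanishes on
$\Gamma+2\pi i\Z$. We must show that $H=0$ on $\R$.

Fix $b$ with $4\lambda<1/b<D^-(\Gamma)$. By \eqref{density.def}, there is $d>0$
such that, for every $n\ge1$, each of the intervals $(0,bn+d]$ and $[-bn-d,0)$
contains at least $n$ points of $\Gamma$. Hence we can successively choose
pairwise distinct points $s_1,-t_1,s_2,-t_2,\ldots$ of $\Gamma$ with
$s_n,t_n\in(0,bn+d]$. Set
\[
P_N(z)=\prod_{n=1}^N\big(1-e^{z-s_n}\big)\big(1-e^{-z-t_n}\big),
\qquad R=bN+d+1 .
\]
The zeros of $P_N$ are simple and lie in $\Gamma+2\pi i\Z$, so $H/P_N$ is
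entire and $2\pi i$-periodic. By periodicity its modulus attains a maximum on
the strip $|\Re z|\le R$, and by the maximum principle it does so on the
boundary.

For $\Re z=R$ and $1\le n\le N$,
\[
|1-e^{z-s_n}|\ge e^{b(N-n)+1}-1\ge e^{b(N-n)},\qquad
|1-e^{-z-t_n}|\ge1-e^{-1}\ge\tfrac12 .
\]
For $\Re z=-R$ the two factors exchange roles. Thus
$|P_N|\ge2^{-N}e^{bN(N-1)/2}$ on both boundary lines.

Now fix $x\in\R$. Since $|P_N(x)|\le(1+e^{|x|})^{2N}$, for all large $N$ we get
\[
|H(x)|\le(1+e^{|x|})^{2N}\,
\frac{Ce^{2\lambda R^2+CR}}{2^{-N}e^{bN(N-1)/2}}
=\exp\Big(-\frac b2\,(1-4\lambda b)N^2+O(N)\Big).
\]
As $4\lambda b<1$, letting $N\to\infty$ gives $H(x)=0$. \qed

\section{Proof of Lemma \ref{wronskian.lem}}\label{wronskian.app}

If $g=0$, then $f=0$, so assume $g\not\equiv0$. Multiplying out gives
\[
\big(fg'-f'g\big)\big(\overline f\,g'-\overline{f'}\,g\big)
=|f|^2(g')^2-(|f|^2)'\,gg'+|f'|^2g^2\quad\text{on }\R.
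\]
By hypothesis, the right-hand side is unchanged when $f$ is replaced by $g$,
and this replacement makes the left-hand side zero. Hence the product vanishes
on $\R$. Its factors are real-analytic, so one of them vanishes identically. On
an open interval where $g$ has no zeros, this says that $f/g$ or
$\overline f/g$ is constant. The constant is unimodular because $|f|=|g|$, and
the identity theorem extends the resulting relation to $\R$. \qed

\end{document}
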